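# Bounding Over-Parametrized Simulation Models: Dimension-Free Calibration via Input Bundling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a simulation model has more parameters than its output data can identify, calibration yields a set of eligible parameters, and prediction requires the range of a performance measure over this set. Finding this range is a nonconvex simulation optimization problem whose dimension is that of the input model. We show that it can be solved globally with a number of simulation runs that does not depend on this dimension. The system logic is an arbitrary black box, driven by any number of independent input streams with arbitrary lengths and nonparametric laws. The only restriction is a bound $\rho$ on the second moment of the likelihood ratio of one run against a baseline. Accuracy $\varepsilon$ then takes a number of runs polynomial in $\rho/\varepsilon$, and polynomial dependence is necessary. The construction merges the inputs at random into a bounded number of bundles and allows arbitrary dependence inside each bundle. In contrast, the number of runs must grow with the dimension if one has to exhibit an eligible parameter, if one uses only independent replications, or if the parameter space may be restricted arbitrarily.

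## 1. Introduction

A simulation model is useful because it predicts how a system would behave under designs that have never been tried. Its inputs, however, often have to be inferred from aggregate outputs of the existing design. A detailed model, such as a market simulator with thousands of heterogeneous agents, has far more parameters than these outputs can determine.

Bai et al. (2021a) handle this non-identifiability with the *eligibility set*, which consists of all parameters whose simulated output features are statistically compatible with the data. They approximate the set by simulating at a list of candidate parameters, and they note that this breaks down when the input dimension is high. As a remedy they suggest computing only the largest and smallest values of a performance measure over the set, and they leave that computation open.

It is not evident that the remedy helps. The objective and the constraints are nonconvex, they are accessible only through simulation, and they involve as many variables as before. One might expect that bounding a function over a set is at least as hard as finding a point of the set.

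We show that bounding is easier, by a factor that is unbounded in the dimension. Suppose a run consumes $d$ independent inputs, and the unknown input laws are restricted only by a $\chi^2$ divergence budget around a baseline. Then the bounds can be computed, for every system logic, from a number of runs that is independent of $d$, of the input spaces and of the output dimension. For a fixed budget, this number is polynomial in the data size and the number of features (Theorems 1 and 2). In the same setting, finding a single approximately eligible parameter can require order $d$ runs (Theorem 6).

The method is to over-parametrize further. We merge the inputs at random into bundles and drop independence within each bundle. We prove that this barely changes the set of output behaviors the model can produce (Theorem 3). The new model has a bounded number of inputs, so each bundle can be represented by a bounded pool of samples that are recombined across runs. The freedom of the parameter space is essential here: some of its subsets again require order $d$ runs.

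### 1.1. Comparisons with Existing Approaches

First, in stochastic simulation, the closest works are Goeva et al. (2019) and Ghosh and Lam (2019). They optimize over nonparametric input laws on randomly sampled supports, a device we borrow. They establish coverage and analyze local optimization methods, with a number of decision variables that grows with the number of input models. Lam (2016) expands worst-case values as the divergence budget tends to zero. Bai et al. (2021b) search for eligible parameters by Bayesian optimization. None of these gives global bounds at a dimension-free cost.

If independence among the inputs is dropped altogether, the problem becomes convex (Glasserman and Xu 2014), but its answer changes. For example, the mean of the product of $d$ fair signs can be moved to $1$ by a joint law of $\chi^2$ divergence $1$. Independent laws with the same budget move it by at most $d^{-d/2}$.

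Second, estimating an optimum without finding the optimizer is a theme of property testing. Dense constraint satisfaction problems can be solved approximately on a small sample of variables (Goldreich et al. 1998, Alon et al. 2003). Sharper results for fixed arity are given by Bender and Krauthgamer (2026) and Bei and Wu (2026), and large arity is treated by Bernasconi et al. (2026). Our Theorem 4 is a sampling result of this type, and we do not claim that its rate is optimal. The arity corresponds to our $d$, on which all these bounds depend. Our contribution is to remove that dependence.

Random partitions of coordinates, analyzed through influences, come from junta testing (Fischer et al. 2004, Blais 2009). De et al. (2021) obtain dimension-free correlation estimates for low-dimensional functions of Gaussian inputs. Here the input spaces are arbitrary, and the optimal parameter may alter all $d$ inputs.

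Our results have two limitations. The degree of the polynomial is large, and the post-processing is an exhaustive search, although over a set whose size is free of $d$. The results therefore determine the simulation cost only up to a polynomial, and we make no claim of practical efficiency. Also, the budget applies to a whole run, so changing many inputs substantially makes it exponentially large. Theorem 5 shows that some polynomial dependence on the budget is unavoidable.

## 2. Calibration Framework

A run consumes $J$ independent input streams. Stream $j$ consists of $T_j$ i.i.d. inputs with unknown law $\theta_j$ on a standard Borel space. The total number of inputs is $d=\sum_jT_j$. The parameter is $\theta=(\theta_1,\dots,\theta_J)$, and the input vector has law $Q^\theta=\bigotimes_j\theta_j^{\otimes T_j}$. A G/G/1 queue has two long streams, while an agent-based model may have many short ones.

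We can sample from baseline laws $\mu_j$. With $\mu=\bigotimes_j\mu_j^{\otimes T_j}$ and a budget $\rho\ge1$, the parameter space is

$$
\Theta=\{\theta:\Lambda(\theta)\le\rho\},\qquad 
\Lambda(\theta)=\int\Big(\frac{dQ^\theta}{d\mu}\Big)^2d\mu=\prod_j\big(1+\chi^2(\theta_j\|\mu_j)\big)^{T_j}.
$$

For instance, suppose each input is its own stream and is a fair sign under the baseline. Then $\Theta$ contains every vector of means in $[-1,1]^d$ with Euclidean norm at most $\sqrt{\log\rho}$. This is enough to shift a normalized sum of the inputs by a constant number of standard deviations.

In a *run*, we supply an input vector $x$ and receive a random vector in the unit ball of a separable Hilbert space $\mathbb H$. Its mean is $f(x)$, and any internal noise is independent across runs. The vector collects the output features and performance measures of interest. We assume nothing about $f$ except measurability.

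We write $Qf=\int f\,dQ$, and $\mathrm{Haus}$ for the Hausdorff distance. The letters $C$ and $c$ denote positive universal constants.

### 2.1. Remedying High Input Dimension via Attainable Sets

Calibration and prediction depend on $\theta$ only through $Q^\theta f$. We therefore estimate the *attainable set*

$$
\mathcal A=\{Q^\theta f:\theta\in\Theta\}\subset\mathbb H,
$$

which is nonconvex in general. The following is our main result.

**Theorem 1.** *For any $\rho\ge1$ and $\varepsilon,\delta\in(0,1)$, there is a procedure that makes at most*

$$
(2\rho/\varepsilon)^{C}\log(2/\delta)
$$

*runs and returns a finite set $\hat{\mathcal A}$ with $\mathbb P(\mathrm{Haus}(\hat{\mathcal A},\mathcal A)\le\varepsilon)\ge1-\delta$. This holds for every $J$, all $T_j$ and $\mu_j$, and every $f$. The inputs of all runs are chosen in advance, without reference to $f$.*

Thus every behavior that the model can produce is represented in $\hat{\mathcal A}$, and every point of $\hat{\mathcal A}$ is nearly produced by some parameter. The procedure does not identify that parameter.

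### 2.2. Constructing Confidence Bounds

Let $P^\theta$ be the law of the simulation output, and let $X_1,\dots,X_N$ be i.i.d. real outputs from $P^{\theta_0}$, where $\theta_0\in\Theta$. Write $P_N$ for their empirical law. Fix real-valued output features $\phi_1,\dots,\phi_K$ independently of these data. Following Bai et al. (2021a), we use the supremum of Kolmogorov–Smirnov distances,

$$
\mathrm{SKS}(P,P')=\max_{k\le K}\sup_{y}|P(\phi_k\le y)-P'(\phi_k\le y)|.
$$

The performance measure is $\psi(\theta)=Q^\theta g$. Here $g\in[0,1]$ is simulated from the same inputs, possibly under a new design. The upper bound over the eligibility set, and its counterpart with unlimited data, are

$$
\begin{aligned}
Z^*(\eta)&=\sup\{\psi(\theta):\theta\in\Theta,\ \mathrm{SKS}(P^\theta,P_N)\le\eta\},\\
z^*(\eta)&=\sup\{\psi(\theta):\theta\in\Theta,\ \mathrm{SKS}(P^\theta,P^{\theta_0})\le\eta\}.
\end{aligned}
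$$

Define $Z_*$ and $z_*$ with infima. The interval $[z_*(0),z^*(0)]$ is the tightest one that the feature distributions can justify.

**Theorem 2.** *Let $\alpha,\delta\in(0,1)$ and suppose $\eta=\sqrt{\log(2K/\alpha)/(2N)}<1$. From at most $(2\rho KN)^C\log(2/\delta)$ runs, one can compute $\hat Z_*$ and $\hat Z^*$ such that, with probability at least $1-\delta$,*

$$
Z^*(\eta)\le\hat Z^*\le Z^*(3\eta)+2\eta,\qquad 
Z_*(3\eta)-2\eta\le\hat Z_*\le Z_*(\eta).
$$

*With probability at least $1-\alpha-\delta$,*

$$
\psi(\theta_0)\in[z_*(0),z^*(0)]\subset[\hat Z_*,\hat Z^*]\subset[z_*(4\eta)-2\eta,\ z^*(4\eta)+2\eta].
$$

*For a fixed model, fixed features and fixed $\alpha$, the last interval converges to $[z_*(0),z^*(0)]$ as $N\to\infty$.*

Theorem 2 controls both coverage and conservativeness at finite sample sizes. It concerns the global optima over the entire eligibility set.

## 3. Bundling-Based Construction of Attainable Sets

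The construction has three stages. Bundling bounds the number of inputs, support sampling makes each input finite-valued, and reweighting evaluates all parameters of the resulting model from shared runs.

Every $Q^\theta$ is invariant under permutations within streams. Averaging $f$ over these permutations therefore leaves $\mathcal A$ unchanged, and we can run the averaged model by shuffling each stream before simulating. From now on we assume that $f$ has this symmetry.

### 3.1. Input Bundling

Fix an integer $B\ge1$. Put $a_j=\lceil T_j/B\rceil$ and $t_j=\lfloor T_j/a_j\rfloor\in\{1,\dots,B\}$. Cut stream $j$ into $t_j$ batches of $a_j$ inputs. The number of *leftover* inputs is at most $a_j-1\le(T_j-1)/B$.

Give each stream an independent uniform color in $\{1,\dots,B\}$. A *group* $\gamma$ consists of all streams that share a color and a batch count, denoted $t_\gamma$. For $l\le t_\gamma$, the $l$-th *bundle* of $\gamma$ consists of the $l$-th batch of each of its streams. The baseline law of a bundle is $\nu_\gamma=\bigotimes_{j\in\gamma}\mu_j^{\otimes a_j}$.

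In the *bundled model*, the groups are independent, and the bundles of group $\gamma$ are i.i.d. from an arbitrary joint law $Q_\gamma$, subject to

$$
\prod_\gamma\big(1+\chi^2(Q_\gamma\|\nu_\gamma)\big)^{t_\gamma}\le\rho .
$$

Leftover inputs follow their baselines and count as internal noise. This is again a model of the form in Section 2, with at most $B^2$ streams and at most $B^3$ inputs. Let $\mathcal B$ be its attainable set.

**Theorem 3.** *With the expectation taken over the colors, $\mathbb E\,\mathrm{Haus}(\mathcal A,\mathcal B)\le C\rho^3B^{-1/6}$.*

This is the step that removes the dimension. A law within the budget can exploit only those interactions in $f$ that involve few bundles. After random bundling, such interactions rarely contain two inputs from the same bundle, so they depend only on one-input marginals.

The product of these marginals may exceed the budget, because $\log(1+\chi^2)$ is not superadditive. We therefore keep only the most influential input of each strongly perturbed bundle. The next lemma absorbs the small excess that remains.

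**Lemma 1.** *If $\log\Lambda(\theta)\le\log\rho+s$ with $s\ge0$, then some $\theta'\in\Theta$ satisfies $\|Q^\theta f-Q^{\theta'}f\|\le2\sqrt{3s}$.*

*Proof.* We may assume $\theta\notin\Theta$. Write $d\theta_j/d\mu_j=1+u_j$ and $r_j=\int u_j^2d\mu_j$. Let $\theta_j'=\lambda\theta_j+(1-\lambda)\mu_j$, with $\lambda\in[0,1)$ chosen so that $\Lambda(\theta')=\rho$. By concavity of the logarithm,

$$
s\ge\sum_jT_j\log\frac{1+r_j}{1+\lambda^2r_j}\ge(1-\lambda)\sum_j\frac{T_jr_j}{1+r_j}.
$$

Consider the squared Hellinger distance $\int(\sqrt{1+u_j}-\sqrt{1+\lambda u_j})^2d\mu_j$. It is at most $(1-\lambda)r_j$, because $1+\lambda u_j\ge1-\lambda$. It is also at most $(1-\lambda)\int|u_j|d\mu_j\le2(1-\lambda)$.

Now $\min(r,2)\le3r/(1+r)$, and squared Hellinger distance is subadditive over products. So its value between $Q^\theta$ and $Q^{\theta'}$ is at most $3s$. The $L^1$ distance is at most twice the Hellinger distance. ∎

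### 3.2. Support Sampling

**Theorem 4.** *In any model of Section 2, replace each $\mu_j$ by the empirical law $\hat\mu_j$ of $m$ i.i.d. draws, independently across streams. Let $\mathcal A_m$ be the attainable set for these baselines and the same budget. Then*

$$
\mathbb E\,\mathrm{Haus}(\mathcal A,\mathcal A_m)\le C\sqrt\rho\,d^{3/2}m^{-1/4}.
$$

The bound does not depend on the input spaces. It can therefore be applied to the bundled model with $d\le B^3$, however large the individual bundles are.

### 3.3. Run Reweighting

We use the following selection rule (Nemirovsky and Yudin 1983, Hsu and Sabato 2016). Given a list of points in a metric space, an *$\varepsilon$-center* is a point of the list that lies within $2\varepsilon$ of more than half of the list. If there is none, we take any point.

**Lemma 2.** *Suppose each of $b$ independent points lies within $\varepsilon$ of $z$ with probability at least $3/4$. Then an $\varepsilon$-center lies within $3\varepsilon$ of $z$ with probability at least $1-e^{-b/8}$.*

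*Proof.* By Hoeffding's inequality, with this probability more than half of the points lie within $\varepsilon$ of $z$. Each of them is then a center, and every center is within $2\varepsilon$ of one of them. ∎

**Algorithm 1. Constructing an approximate attainable set.**

*Require:* the budget $\rho$, an accuracy $\varepsilon$, and integers $B$ and $m$.

1. Draw the colors and form the groups.
2. For each group $\gamma$, draw a pool of $m$ independent bundles from $\nu_\gamma$.
3. Let $\mathcal W$ be the set of families $p=(p_\gamma)$ of probability vectors on $\{1,\dots,m\}$ with $\prod_\gamma(m\|p_\gamma\|_2^2)^{t_\gamma}\le\rho$. Choose a maximal $(\varepsilon/B^3)$-separated set $\mathcal N\subset\mathcal W$ for the norm $\max_\gamma\|p_\gamma\|_1$.
4. Make $\lceil8\log(12|\mathcal N|)\rceil$ rounds of $\lceil4\rho/\varepsilon^2\rceil$ runs. In each run, fill bundle $l$ of group $\gamma$ with pool element $i_{\gamma l}$, chosen independently and uniformly. Draw the leftovers from their baselines, shuffle each stream, and simulate.
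5. For each $p\in\mathcal N$, multiply the result of each run by $\prod_{\gamma,l}\big(m\,p_\gamma(i_{\gamma l})\big)$ and average within rounds. Let $\hat f(p)$ be an $\varepsilon$-center of these averages.

*Return:* $\{\hat f(p):p\in\mathcal N\}$.

Theorem 1 follows by repeating Algorithm 1 independently and applying Lemma 2 in the Hausdorff distance.

## 4. Limits of Dimension-Free Calibration

The lower bounds below allow randomized, adaptive procedures that succeed with probability at least $2/3$. When the features are constant, the upper bound over the eligibility set is simply $\sup_\Theta\psi$.

**Theorem 5.** *For $\rho>1$ and $\varepsilon\le1/3$, there is a model with one input in which estimating $\sup_\Theta\psi$ to within $\varepsilon$, for every $g$, requires at least $(\rho-1)/(27\varepsilon^2)$ runs.*

Hence, for $\rho\ge2$, the worst-case simulation cost lies between two polynomials in $\rho/\varepsilon$. The proof also explains our choice of divergence. With a Kullback–Leibler budget $R$, the same example requires order $e^{R/(3\varepsilon)}$ runs.

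**Theorem 6.** *Let $d$ be sufficiently large and $\rho=e$. Let each of the $d$ inputs be its own stream with a uniform baseline on $\{-1,1\}$. Let the output be binary, with mean $\psi(\theta)$. In the worst case over the system logic:*

*(a) Finding $\theta\in\Theta$ with $|\psi(\theta)-\psi(\theta_0)|\le0.05$ requires $cd$ runs, even if the true output law is given.*

*(b) Suppose each run must be a fresh replication at a chosen $\theta\in\Theta$. Then estimating $\sup_\Theta\psi$ to within $0.02$ requires $cd$ runs if only outputs are observed, and $cd^{1/4}$ runs if inputs are observed too.*

*(c) There is a known subset $\Theta'\subset\Theta$ for which estimating $\sup_{\Theta'}\psi$ to within $0.02$ requires $cd$ runs.*

Part (a), together with Theorem 2, separates bounding a performance measure from locating an eligible parameter. Part (b) shows that dimension-free cost is out of reach for candidate lists, Bayesian optimization and likelihood-ratio gradient methods built on fresh replications. Part (c) shows that a smaller parameter space can be much more expensive than the over-parametrized one.

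# Supplementary Materials

## EC.1. Proofs of Theorems

The proof of Theorem 1 uses Theorems 3 and 4, whose proofs do not depend on it.

### Proof of Theorem 1

With $C$ as in Theorems 3 and 4, take

$$
B=\lceil(12C\rho^3/\varepsilon)^6\rceil,\qquad m=\lceil(12C\sqrt\rho\,B^{9/2}/\varepsilon)^4\rceil .
$$

Let $\mathcal B_m$ be the attainable set of the bundled model with the pools as baselines. Apply Theorem 3, then Theorem 4 conditionally on the colors. By Markov's inequality, $\mathrm{Haus}(\mathcal A,\mathcal B_m)\le2\varepsilon$ with probability at least $5/6$.

Condition on the colors and pools. Let $F(p)$ be the mean result of a run whose pool indices are drawn according to $p$. Then $\mathcal B_m=F(\mathcal W)$. This remains true if a pool has repeated values, since merging them cannot increase $\chi^2$ and splitting mass equally among them preserves it.

There are at most $B^3$ bundles, so $F$ is $B^3$-Lipschitz in the norm of Step 3. Hence $\mathrm{Haus}(F(\mathcal N),\mathcal B_m)\le\varepsilon$. A volume comparison gives $|\mathcal N|\le(3B^3/\varepsilon)^{B^2m}$.

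For $p\in\mathcal N$, a reweighted run has mean $F(p)$ and expected squared norm at most $\rho$. By Chebyshev's inequality, each round average is within $\varepsilon$ of $F(p)$ with probability at least $3/4$. Lemma 2 and a union bound give $\max_{p\in\mathcal N}\|\hat f(p)-F(p)\|\le3\varepsilon$ with probability at least $11/12$.

Thus Algorithm 1 has Hausdorff error at most $6\varepsilon$ with probability at least $3/4$. It uses at most $C\rho\varepsilon^{-2}B^2m\log(3B^3/\varepsilon)$ runs. Repeat it $\lceil8\log(2/\delta)\rceil$ times and take a $6\varepsilon$-center of the resulting sets. The error is at most $18\varepsilon$ with probability at least $1-\delta$. Rescaling $\varepsilon$ completes the proof. ∎

### Proof of Theorem 2

By monotonicity of distribution functions, $\mathrm{SKS}(P,P_N)$ equals the maximum of $|P(E)-P_N(E)|$ over the $2KN$ events

$$
\{\phi_k\le\phi_k(X_l)\},\qquad\{\phi_k<\phi_k(X_l)\}.
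$$

Condition on the data. Let a run return $g$ and the indicators of these events, all divided by $\sqrt{2KN+1}$. Apply Theorem 1 with accuracy $\eta/\sqrt{2KN+1}$, and undo the scaling.

Each returned point gives a value $\hat\psi$ and a distance $\hat s$ to $P_N$. With probability at least $1-\delta$, the set of pairs $(\hat\psi,\hat s)$ is within Hausdorff distance $\eta$, in the maximum norm, of

$$
\{(\psi(\theta),\mathrm{SKS}(P^\theta,P_N)):\theta\in\Theta\}.
$$

The first claim follows on setting

$$
\hat Z^*=\max\{\hat\psi:\hat s\le2\eta\}+\eta,\qquad 
\hat Z_*=\min\{\hat\psi:\hat s\le2\eta\}-\eta,
$$

with $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$ throughout.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) and a union bound give

$$
\mathbb P\big(\mathrm{SKS}(P^{\theta_0},P_N)>\eta\big)\le2Ke^{-2N\eta^2}=\alpha.
$$

The second claim follows from the triangle inequality.

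For the last claim, take $\eta_n\downarrow0$ and parameters $\theta^{(n)}$ that are feasible and within $1/n$ of optimal for $z^*(\eta_n)$. The stream densities are bounded in $L^2(\mu_j)$, so along a subsequence they converge weakly to probability densities. These define a parameter $\theta$, and $\theta\in\Theta$ by weak lower semicontinuity of the norms.

The product densities are bounded in $L^2(\mu)$ and converge against product test functions, so they also converge weakly. Hence $\psi(\theta^{(n)})\to\psi(\theta)$ and $\mathrm{SKS}(P^\theta,P^{\theta_0})=0$. This gives $z^*(\eta_n)\to z^*(0)$. The argument for $z_*$ is the same. ∎

### Proof of Theorem 3

The Hausdorff distance is at most $2$, so we may assume $B\ge(2\rho)^6$. Call each bundle, and each single leftover input, a *cell*. For a set $S$ of inputs, let $\ell(S)$ be the number of cells that meet $S$.

We use the Hoeffding decomposition $f=\sum_Sf_S$ in $L^2(\mu;\mathbb H)$ (O'Donnell 2014, Chapter 8). The component $f_S$ depends only on the inputs in $S$ and integrates to zero in each of them. The components are orthogonal, so $\sum_S\|f_S\|^2\le1$. Define

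$$
I_i=\sum_{S\ni i}2^{-|S|}\|f_S\|^2,\qquad 
D_1=\sum_{S:\,\ell(S)<|S|}2^{-\ell(S)}\|f_S\|^2,\qquad 
D_2=\sum_{\text{cells }b}\ \sum_{\substack{i,i'\in b\\ i\ne i'}}I_iI_{i'}.
$$

Then $\sum_iI_i\le1$. By symmetry of $f$, the influence $I_i$ is constant within each stream. The leftover inputs therefore have total influence at most $1/B$.

*Step 1: $D_1$ and $D_2$ are small.* By symmetry, neither quantity changes if the inputs of a stream are permuted before being cut into batches. In computing expectations we may thus permute each stream uniformly at random.

Two given inputs then share a cell with probability at most $1/B$. For different streams, the colors must agree. For the same stream $j$, the probability is at most $(a_j-1)/(T_j-1)\le1/B$. It follows that $\mathbb ED_2\le1/B$.

If $\ell(S)=k<|S|$, then two of the first $k+1$ elements of $S$ share a cell. Therefore

$$
\mathbb ED_1\le\sum_{k\ge1}2^{-k}\binom{k+1}2\frac1B=\frac4B .
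$$

*Step 2: A comparison inequality.* Let $Q$ be a law under which the cells are independent, with density $W=\prod_bw_b$ relative to $\mu$. Put $x_b=\|w_b\|^2-1$ and $\Lambda(Q)=\prod_b(1+x_b)$. The Hoeffding components of $W$ are $W_S=\prod_b(w_b)_{S\cap b}$, where $(w_b)_\emptyset=1$. Consequently,

$$
\sum_S2^{\ell(S)}\|W_S\|^2=\prod_b(1+2x_b)\le\Lambda(Q)^2. \tag{1}
$$

Moreover, $Qf=\sum_S\int f_SW_S\,d\mu$. If $\ell(S)=|S|$, then $W_S=\prod_{i\in S}u_i$, where $1+u_i$ is the marginal density of input $i$.

Let $Q'$ be another such law, with the same one-input marginals as $Q$ outside a set $U$. In the expansions of $Qf$ and $Q'f$, the terms with $\ell(S)=|S|$ and $S\cap U=\emptyset$ agree. Over the remaining sets, the sum of $2^{-\ell(S)}\|f_S\|^2$ is at most $D_1+\sum_{i\in U}I_i$. The Cauchy–Schwarz inequality and (1) give

$$
\|Qf-Q'f\|\le\big(\Lambda(Q)+\Lambda(Q')\big)\Big(D_1+\sum_{i\in U}I_i\Big)^{1/2}. \tag{2}
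$$

*Step 3: Every point of $\mathcal A$ is near $\mathcal B$.* Given $\theta\in\Theta$, take $Q_\gamma=\bigotimes_{j\in\gamma}\theta_j^{\otimes a_j}$. These laws satisfy the bundled budget. The resulting input law has the same marginals as $Q^\theta$ except at the leftovers. By (2), the distance from $Q^\theta f$ to $\mathcal B$ is at most $2\rho(D_1+1/B)^{1/2}$.

*Step 4: Every point of $\mathcal B$ is near $\mathcal A$.* Let $(Q_\gamma)$ be feasible, and let $Q$ be the resulting law of all inputs. Average each $Q_\gamma$ over permutations within its batches. This leaves $Qf$ unchanged and does not increase $x_\gamma=\chi^2(Q_\gamma\|\nu_\gamma)$. All bundled inputs of stream $j$ now have a common marginal, say $q_j$.

Put $\tau=B^{-1/3}\le1/4$. Call a group and its bundles *heavy* if $x_\gamma>\tau$, and *light* otherwise. The number $H$ of heavy bundles satisfies

$$
H\le\frac{\log\rho}{\log(1+\tau)}\le2\rho B^{1/3}\le\sqrt B<\lfloor B/2\rfloor .
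$$

If $a_j\ge2$, then $T_j>B$ and $a_j<2T_j/B$, so $t_j\ge\lfloor B/2\rfloor$. Hence every stream in a heavy group has $a_j=1$.

In each heavy group, choose a stream whose inputs have the largest influence, and call it the *leader*. Set $\theta_j=q_j$ if $j$ is a leader or belongs to a light group. Otherwise set $\theta_j=\mu_j$.

We first bound $\Lambda(\theta)$. Write $r_j=\chi^2(\theta_j\|\mu_j)$. The centered marginal densities are orthogonal components of $dQ_\gamma/d\nu_\gamma-1$, so $\sum_{j\in\gamma}a_jr_j\le x_\gamma$. For a light group, the inequality $x\le(1+x)\log(1+x)$ gives

$$
\sum_{j\in\gamma}a_j\log(1+r_j)\le x_\gamma\le(1+\tau)\log(1+x_\gamma).
$$

For a heavy group only the leader contributes, so the same sum is at most $\log(1+x_\gamma)$. Since $t_ja_j\ge(1-1/B)T_j$,

$$
\log\Lambda(\theta)\le\frac{1+\tau}{1-\tau^3}\log\rho\le(1+2\tau)\log\rho. \tag{3}
$$

In particular, $\Lambda(\theta)\le\rho^2$.

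Next let $U$ consist of the leftovers and the non-leader inputs of heavy bundles. The marginals of $Q$ and $Q^\theta$ agree outside $U$. In a heavy bundle $b$ with leader input $i^*$, we have $I_i^2\le I_iI_{i^*}$ for all $i\in b$. Hence

$$
\Big(\sum_{i\in b\setminus\{i^*\}}I_i\Big)^2\le\sum_{\substack{i,i'\in b\\ i\ne i'}}I_iI_{i'}.
$$

By Cauchy–Schwarz over the heavy bundles, $\sum_{i\in U}I_i\le1/B+\sqrt{HD_2}$. Combining (2), (3) and Lemma 1, the distance from $Qf$ to $\mathcal A$ is at most

$$
2\rho^2\Big(D_1+\frac1B+\sqrt{2\rho B^{1/3}D_2}\Big)^{1/2}+2\sqrt{6\tau\log\rho}.
$$

This bound does not depend on $Q$, and it dominates the bound in Step 3. By Step 1 and Jensen's inequality, its expectation is at most $C\rho^3B^{-1/6}$. ∎

### Proof of Theorem 4

We first treat a single input.

**Lemma EC.1.** *Let $\Psi$ be a measurable map into the unit ball of a separable Hilbert space. Let $\hat\nu$ be the empirical law of $m$ i.i.d. draws from $\nu$, and put $\mathcal C_r(\nu)=\{Q\Psi:\chi^2(Q\|\nu)\le r\}$. There is a random variable $\Delta$ with $\mathbb E\Delta\le Cm^{-1/4}$ such that*

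$$
\mathrm{Haus}\big(\mathcal C_r(\nu),\mathcal C_r(\hat\nu)\big)\le\sqrt{1+r}\,\Delta\qquad\text{for all }r\ge0 .
$$

*Proof.* Both sets are convex and weakly compact. Their Hausdorff distance is therefore the largest difference of their support functions over $\|a\|\le1$.

Write $\varphi_a=\langle a,\Psi\rangle$. Dualize the constraint $\int w\,d\nu=1$ and apply the minimax theorem on the weakly compact convex set $\{w\ge0:\|w\|_{L^2(\nu)}\le\sqrt{1+r}\}$. This gives the standard formula (see Duchi and Namkoong 2021)

$$
\sup_{\chi^2(Q\|\nu)\le r}Q\varphi_a=\inf_{u\in\mathbb R}\Big\{u+\sqrt{1+r}\,\|(\varphi_a-u)_+\|_{L^2(\nu)}\Big\}.
$$

We may thus take

$$
\Delta=\sup_{\|a\|\le1,\ u\in\mathbb R}\Big|\|(\varphi_a-u)_+\|_{L^2(\hat\nu)}-\|(\varphi_a-u)_+\|_{L^2(\nu)}\Big|.
$$

Let $E_1=\|(\hat\nu-\nu)\Psi\|$, so that $\mathbb EE_1\le m^{-1/2}$. Let $E_2$ be the supremum of $|(\hat\nu-\nu)(\varphi_a-u)_+^2|$ over $\|a\|\le1$ and $u\in[-2,1]$. The map $y\mapsto y_+^2$ is $6$-Lipschitz on $[-2,3]$ and vanishes at zero. Symmetrization and the contraction principle (Ledoux and Talagrand 1991, Theorem 4.12) give

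$$
\mathbb EE_2\le\frac{24}m\,\mathbb E\sup_{\|a\|\le1,\ |u|\le2}\Big|\sum_{l=1}^m\sigma_l(\varphi_a(Y_l)-u)\Big|\le\frac{72}{\sqrt m},
$$

where the $Y_l$ are the draws and the $\sigma_l$ are independent fair signs.

For $u\ge1$, the difference defining $\Delta$ is zero. For $u\in[-2,1]$, it is at most $\sqrt{E_2}$. For $u<-2$, both norms are at least $|u|-1$, and their squares differ by at most $E_2+2(|u|-2)E_1$. So the norms differ by at most $E_1+E_2$. Altogether $\Delta\le\sqrt{E_2}+E_1+E_2$. ∎

Now place a value $y$ at an input of stream $j$, and write $z$ for the other $d-1$ inputs. Regard $\Psi_j(y)=f(y,\cdot)$ as an element of $L^2(\mu^-;\mathbb H)$, where $\mu^-$ is the baseline law of $z$. By symmetry of $f$, the kernel

$$
k_j(y,y')=\int\langle f(y,z),f(y',z)\rangle\,\mu^-(dz)
$$

does not depend on which input of the stream was used. Let $\Delta_j$ be given by Lemma EC.1 for $\Psi_j$ and $\mu_j$.

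Take a feasible parameter in either model, with stream divergences $r_j$. The lemma gives a parameter in the other model whose stream divergences are at most $r_j$, so it is also feasible. Denote the two parameters by $\theta$ and $\hat\theta$, and put $\zeta_j=\hat\theta_j-\theta_j$. The choice can be made so that

$$
\iint k_j\,d\zeta_j\,d\zeta_j=\|\zeta_j\Psi_j\|^2\le(1+r_j)\Delta_j^2 .
$$

With $\lambda_j=\mu_j+\hat\mu_j$, we also have $\|d\zeta_j/d\lambda_j\|^2_{L^2(\lambda_j)}\le4(1+r_j)$.

Pass from $Q^\theta$ to $Q^{\hat\theta}$ one input at a time. Consider the step at input $i$, which lies in stream $j$. Let $\pi_i$ be the product law of the other inputs, with empirical baselines before $i$ and original baselines after $i$. At this step the other inputs have a density $W$ relative to $\pi_i$, and $\|W\|^2_{L^2(\pi_i)}\le\rho/(1+r_j)$.

Define $\hat k_i$ like $k_j$, with $\pi_i$ in place of $\mu^-$. Two applications of Cauchy–Schwarz bound the change at this step by

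$$
\begin{aligned}
\Big\|\iint f(y,z)\,\zeta_j(dy)\,W(z)\,\pi_i(dz)\Big\|
&\le\Big(\frac{\rho}{1+r_j}\iint\hat k_i\,d\zeta_j\,d\zeta_j\Big)^{1/2}\\
&\le\sqrt\rho\,\Big(\Delta_j+2\|\hat k_i-k_j\|_{L^2(\lambda_j\otimes\lambda_j)}^{1/2}\Big).
\end{aligned}\tag{4}
$$

The last expression does not depend on the parameters.

It remains to bound the kernel difference. Put $G(y,y',z)=\langle f(y,z),f(y',z)\rangle-k_j(y,y')$. Then $|G|\le2$ and $\int G(y,y',z)\,\mu^-(dz)=0$. The squared norm of $\hat k_i-k_j$ is a sum of four integrals of $G(y,y',z)G(y,y',z')$. In these integrals, $z$ and $z'$ follow $\pi_i$, and each of $y,y'$ follows $\mu_j$ or $\hat\mu_j$.

Represent each empirical factor by a uniform index into its pool. There are at most $2d$ such indices. If no pool element is used twice, then after averaging over the pools all the variables are independent baseline draws, and the expectation is zero. A repetition has probability at most $2d^2/m$. Hence

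$$
\mathbb E\|\hat k_i-k_j\|^2_{L^2(\lambda_j\otimes\lambda_j)}\le32d^2/m .
$$

Summing (4) over the $d$ inputs and applying Jensen's inequality proves the theorem. ∎

### Proof of Theorem 5

Let $\mu$ be uniform on $M=\lfloor(\rho-1)/(9\varepsilon^2)\rfloor+1$ points. Compare $g\equiv0$ with the indicator of a uniformly chosen point $x_0$.

The law $(1-3\varepsilon)\mu+3\varepsilon\delta_{x_0}$ has $\chi^2$ divergence $9\varepsilon^2(M-1)\le\rho-1$. So the two suprema are $0$ and at least $3\varepsilon$, and a successful procedure must distinguish the two cases.

The procedure behaves identically in both cases until it queries $x_0$. Within $n$ runs this has probability at most $n/M$, so $n\ge M/3$. For the Kullback–Leibler remark, the same law has divergence at most $3\varepsilon\log M$ by convexity. ∎

### Proof of Theorem 6

Identify $\theta$ with its vector of means. Then $\Lambda(\theta)=\prod_i(1+\theta_i^2)$, so $\|\theta\|^2\le e-1<2$ on $\Theta$. Put $\beta=d^{-1/2}$. For $v\in\{-1,1\}^d$, let the output at input $x$ be Bernoulli with mean

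$$
f_v(x)=\tfrac12+\tfrac14\sin(\beta\langle v,x\rangle).
$$

Taking the imaginary part of $\prod_i(\cos\beta+\sqrt{-1}\,v_i\theta_i\sin\beta)$ gives

$$
\psi_v(\theta)=\tfrac12+\tfrac14A(\theta)\sin\langle v,\omega(\theta)\rangle,\qquad 
\omega_i(\theta)=\arctan(\theta_i\tan\beta).
$$

Here $A(\theta)=\prod_i(\cos^2\beta+\theta_i^2\sin^2\beta)^{1/2}\in[1/2,1]$, and $\|\omega(\theta)\|^2\le8/d$ on $\Theta$.

The parameter $\theta^v=\beta v$ lies in $\Theta$, and $\langle v,\omega(\theta^v)\rangle=d\arctan(\beta\tan\beta)\in[\pi/4,\pi/2]$. Thus $\psi_v(\theta^v)\ge0.58$, and this value does not depend on $v$. For fixed $\theta\in\Theta$ and uniform $v$, a second-moment calculation and Hoeffding's inequality give

$$
\mathbb E_v\big(\psi_v(\theta)-\tfrac12\big)^2\le\frac1{2d},\qquad 
\mathbb P_v\big(\psi_v(\theta)\ge0.52\big)\le2e^{-d/2500}. \tag{5}
$$

*(a)* Take $v$ uniform and $\theta_0=\theta^v$. The true output law reveals nothing about $v$. Once its internal randomness is fixed, a procedure with $n$ binary observations has at most $2^n$ possible answers. Success requires one of them to satisfy $\psi_v(\theta)\ge0.53$. By (5), the success probability is at most $2^{n+1}e^{-d/2500}$, which forces $n\ge cd$.

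*(b)* A successful procedure distinguishes $f\equiv1/2$ from $f_v$ with $v$ uniform. The two laws of its observations must therefore be at total variation distance at least $1/3$.

Suppose only outputs are observed. For $|y|\le1/4$, the Kullback–Leibler divergence of $\mathrm{Ber}(1/2)$ from $\mathrm{Ber}(1/2+y)$ is at most $4y^2$. Under $f\equiv1/2$ the chosen parameters do not depend on $v$. The chain rule and (5) thus bound the divergence, averaged over $v$, by $2n/d$. Convexity and Pinsker's inequality give $\sqrt{n/d}\ge1/3$.

Now suppose inputs are observed too. We imitate a replication at $\theta$ from independent baseline replications, accepting each with probability $\min(W/\kappa,1)$, where $W=dQ^\theta/d\mu$. Since $\int W^2d\mu\le e$, the accepted law is within total variation $e/\kappa$ of the desired one. For $\kappa\ge2e$, the acceptance probability is at least $1/(2\kappa)$. Taking $\kappa=Cn$, we can imitate the whole procedure with $M\le C'n^2$ baseline replications, up to total variation $1/12$ under either hypothesis.

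These $M$ replications must then separate the hypotheses by at least $1/6$. We bound their $\chi^2$ divergence, which exhibits a $\sqrt d$ barrier of the kind found by Kong and Valiant (2018). One plus this divergence equals $\mathbb E_{v,v'}(1+y)^M$, where $v,v'$ are independent and uniform, $s=\langle v,v'\rangle$, and

$$
y=\tfrac14\int\sin(\beta\langle v,x\rangle)\sin(\beta\langle v',x\rangle)\,d\mu
=\tfrac18\Big[(\cos2\beta)^{(d-s)/2}-(\cos2\beta)^{(d+s)/2}\Big].
$$

The quantity $y$ is odd in $s$, and $|y|\le|s|/d$ for large $d$. Hence

$$
\mathbb E(1+y)^M\le\mathbb E\cosh(Ms/d)\le e^{M^2/(2d)}.
$$

This forces $M\ge c\sqrt d$, and so $n\ge cd^{1/4}$.

*(c)* We use the counting argument of Goldreich et al. (1998). Let $\mathcal S$ be a list of $M=\lceil e^{d/5000}\rceil$ independent uniform sign vectors, and put $\Theta'=\{\theta^s:s\in\mathcal S\}$.

For $v\in\mathcal S$, we have $\sup_{\Theta'}\psi_v\ge0.58$. For any fixed list and uniform $v$, (5) gives $\sup_{\Theta'}\psi_v\le0.52$ with probability $1-o(1)$. Thresholding a successful estimate at $0.55$ therefore gives a test that accepts with probability at least $2/3$ on $\mathcal S$, and at most $1/3+o(1)$ for uniform $v$.

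Let $n=\lfloor d/10^4\rfloor$. There are at most $2^{(d+1)2^n}$ deterministic tests that make $n$ runs. For each of them, compare its acceptance probability averaged over $\mathcal S$ with the average over all $v$. By Hoeffding's inequality, these differ by more than $0.1$ with probability at most $2e^{-M/50}$.

For large $d$, a union bound gives a list for which every such difference is at most $0.1$. Randomized tests are mixtures of deterministic ones, so no procedure with $n$ runs succeeds for this $\Theta'$. ∎
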